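# Doubly exponential stalling of an augmented Lagrangian method for matrix inequality constrained programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian method with spectral penalty $(1-t)^{-1}-1$, on which the solver PENNON is built, converges linearly near a regular solution with a fixed penalty parameter. We show that it can stay far from the solution for doubly exponentially long. For every $n$ and every tolerance in the progress test, we construct a strictly feasible linear semidefinite program of size $O(n)$, with $O(n^2)$-bit entries, which satisfies the regularity hypotheses of the local theory. The method is started with unit penalty at a specified multiple of the identity, and its subproblems are solved exactly. Constraint violation and dual gap then stay above absolute constants from iteration 2 to iteration $2^{2^n}$. The progress test is passed throughout, so the penalty parameter is not reduced. For linear programs with the same normalization and start, $O(n^4/\epsilon)$ iterations bring the dual gap below $\epsilon$.

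*Keywords:* Matrix inequality; Augmented Lagrangian; Spectral penalty; Iteration complexity; Bures–Wasserstein distance

## 1. Introduction

This paper concerns the number of iterations which an augmented Lagrangian method needs for the program

$$\text{minimize } f(x),\ x\in\mathbb R^d,\qquad\text{subject to } G(x)\preceq0, \tag{1}$$

where $G$ takes values in the space $\mathbb S^m$ of symmetric matrices. The method descends from the modified barriers of Polyak [1] and the penalty/barrier multiplier methods of [2,3]. The version underlying PENNON [4,5] uses the function

$$F(x,U,p)=f(x)+p\,U\bullet\big((I-p^{-1}G(x))^{-1}-I\big),$$

with $F=+\infty$ unless $G(x)\prec pI$. We state it in the form analyzed by Noll [7].

> **Augmented Lagrangian algorithm.** Fix $\tau,\pi\in(0,1)$, $U_0\succ0$ and $p_1>0$. Sweep $k=1,2,\dots$ consists of three steps.
>
> 1. Let $x_k$ solve the tangent program $\min_xF(x,U_{k-1},p_k)$.
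> 2. Put $U_k=T_k^{-1}U_{k-1}T_k^{-1}$, where $T_k=I-p_k^{-1}G(x_k)$.
> 3. Put $\sigma_k=\|U_k-U_{k-1}\|$. If $k=1$ or $\sigma_k\le\tau\sigma_{k-1}$, keep $p_{k+1}=p_k$. Otherwise put $p_{k+1}=\pi p_k$.

The purpose of the multiplier update is to obtain convergence while $p_k$ stays away from zero. Stingl [6] and Noll [7] proved that this works, at a linear rate, near a regular solution. For convex scalar constraints much more is known. Any fixed $p$ will do, and an entropy argument gives a global rate $O(1/k)$ for the dual objective; see [8,9].

We show that no comparable bound holds for matrix inequalities, even linear ones. In our programs, a diagonal entry of the constraint reads $t\ge\frac12$. Yet the algorithm returns $|t|\le10^{-3}$ for a doubly exponential number of sweeps, while $\sigma_k$ decreases as if the method were converging at a fast linear rate.

The cause is noncommutativity. The multiplier of a violated scalar constraint has to grow. The multiplier of a violated $2\times2$ constraint can be turned from time to time, so that the mass gained in the violated direction moves to a direction in which it is destroyed. It suffices to do this each time $k$ has grown by a constant factor. The remaining constraints of our program generate $2^n$ such turns, up to a constant factor, from the dynamics of the algorithm itself.

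Sections 2 and 3 collect hypotheses and basic identities, and section 4 states the main theorem. Sections 5–9 analyze the components of the construction, and sections 10 and 11 assemble them. Section 12 proves the contrasting bound for linear programs and describes a progress test which cannot be deceived in this way.

Slow convergence *in distance* is familiar for degenerate semidefinite programs, because of the Hölder exponents found by Sturm [12]. Our bound concerns constraint violation and objective values. For these, the classical augmented Lagrangian [10] and the exponential method of [11], which has a different multiplier update, admit global estimates that do not involve such exponents. We know of no earlier lower bound of this kind for the algorithm above. Gao et al. [13] study a related continuous-time dynamics, conjecture that it converges, and note that noncommutativity obstructs the entropy argument. Exponentially long stalling of gradient descent near saddle points was shown in [14]. We borrow the folding device of Ben-Tal and Nemirovski [15] and the expansion of a parabola in tent maps used in [16]. The chain of roots in section 7 is modeled on the static examples of Hölder behavior in [12,17].

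*Notation.* We write $X\bullet Y=\operatorname{tr}XY$, $\|X\|^2=X\bullet X$ and $s_+=\max(s,0)$. Vectors carry the Euclidean norm $|\cdot|$. The superscripts $+$ and $-$ mark the next and the previous iterate. From now on $f$ is linear and $G$ is affine.

## 2. Regularity hypotheses

Our operators $G$ are block diagonal, and multipliers have the same structure, as in [7, section 4]. Let $\bar x$ be a solution with multiplier $\bar U$. Let the columns of $E$ be an orthonormal basis of $\ker G(\bar x)$ adapted to the blocks. For affine data the hypotheses of [7] are the following.

- $(H_1)$ Strict complementarity: $\bar U-G(\bar x)\succ0$.
- $(H_2)$ The no-gap second-order condition: $-2\bar U\bullet\big([G'h]\,G(\bar x)^\dagger[G'h]\big)>0$ whenever $h\ne0$ and $E^\top[G'h]E=0$.
- $(H_3)$ Linear independence: $h\mapsto E^\top[G'h]E$ maps onto the symmetric matrices with the given block structure.

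We add a quantitative Slater condition, in which $f^*$ is the optimal value.

- $(H_4)$ $f^*$ is finite, and some $x^\circ$ satisfies $G(x^\circ)\preceq-I$ and $f(x^\circ)\le f^*+3$.

The dual function is $\Theta(U)=\inf_x\,[f(x)+U\bullet G(x)]$.

## 3. One sweep of the algorithm

Put $T(x)=I-p^{-1}G(x)$ and $T=T(x^+)$. The tangent program is convex, and strictly convex if $G'$ is injective. A point $x^+$ with $T\succ0$ solves it if and only if

$$\partial_if=p\,U^+\bullet\partial_iT\quad(i=1,\dots,d),\qquad U^+=T^{-1}UT^{-1}. \tag{2}$$

In that case

$$\Theta(U^+)=f(x)+U^+\bullet G(x)\quad\text{for every }x. \tag{3}$$

Write $U^+=RR^\top$. Then $U^+\bullet T$ is the scalar product of $R$ and $TR$, whose squared norms are $\operatorname{tr}U^+$ and $\operatorname{tr}U$. Hence

$$2\,U^+\bullet T\le\varrho\operatorname{tr}U^++\varrho^{-1}\operatorname{tr}U\qquad\text{for all }\varrho>0. \tag{4}$$

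This inequality and the next lemma apply to any group of diagonal blocks.

**Lemma 1.** *If $T^\circ\succeq\varrho I\succ0$ and $U^+\bullet(T^\circ-T)\le\varphi$, then $\varrho\operatorname{tr}U^+\le\varrho^{-1}\operatorname{tr}U+2\varphi$.*

*Proof.* We have $\varrho\operatorname{tr}U^+\le U^+\bullet T+\varphi$. Apply (4). ∎

The squared Bures–Wasserstein distance has the representation [18]

$$d_{BW}^2(U,V)=\sup_{X\succ0}\,\big[\operatorname{tr}U+\operatorname{tr}V-U\bullet X^{-1}-V\bullet X\big].$$

The supremum is attained at $X$ exactly when $XVX=U$. Taking $X=T$ and using $\Theta(V)\le f(x^+)+V\bullet G(x^+)$ gives $\Theta(V)-p\,d_{BW}^2(U,V)\le F(x^+,U,p)$, with equality exactly for $V=U^+$. Thus

$$U^+=\operatorname*{argmax}_{V\succeq0}\ \big[\Theta(V)-p\,d_{BW}^2(U,V)\big]. \tag{5}$$

This is the matrix form of the proximal interpretation in [8,9]. In particular, $\Theta(U_k)$ is nondecreasing.

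## 4. Main theorem

**Theorem.** *For every $\tau\in(0,1)$ there is a constant $C_\tau$ with the following property. For every $n\ge1$ there are a linear semidefinite program* (1) *with $d,m\le C_\tau n$, whose entries are rational numbers of at most $C_\tau n^2$ bits, and an integer $3\le\zeta\le2^{C_\tau n^2}$, such that:*

1. *The program has a unique solution, $f^*=\frac34$, and $(H_1)$–$(H_4)$ hold.*
2. *If $U_0=\zeta I$ and $p_1=1$, the first $2^{2^n}$ tangent programs have unique solutions, and $\sigma_k\le\tau\sigma_{k-1}$ for $2\le k\le2^{2^n}$. In particular, $p_k=1$ in all these sweeps.*
3. *There is an index $i$ such that, for $2\le k\le2^{2^n}$,*
$$G(x_k)_{ii}\ge0.499,\qquad|f(x_k)|\le10^{-3},\qquad\Theta(U_k)\le10^{-3}.$$

The proof occupies sections 5–11.

*Remark.* Since $i$ does not depend on $k$, averaging these iterates does not reduce the violation. Any other value of $p_1$ is covered by replacing $G$ with $p_1G$ and $U_0$ with $U_0/p_1$. By (5), the theorem is also a lower bound for the exact Bures–Wasserstein proximal point method, applied to a linear function on a spectrahedron.

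*Rem. on scope.* The theorem concerns the algorithm of section 1. The PENNON code uses a different penalty schedule and damps the multiplier update [5]. We make no claim about that code, and we prove no matching upper bound.

## 5. Preparations

Through section 11 we take $p=1$ and describe constraints by the blocks of $T=I-G$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants unless stated otherwise. Sequences may be finite, and a conclusion about sweep $k$ uses hypotheses only up to sweep $k$.

The *force* of a block on a variable $x_i$ is its contribution to $U^+\bullet\partial_iT$. By (2), the tangent program is solved when the forces on each $x_i$ add up to $\partial_if$.

We say that a block *drives* one of its variables *with external force* $b_k$ if, in sweep $k$, this variable is chosen so that the force of the block plus $b_k$ is zero. The force is minus the derivative of a function with positive second derivative. So this choice is unique when it exists, and it depends continuously on $b_k$ and on the other variables.

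Suppose the initial multiplier is fixed and a block is multiplied by $\lambda>0$. Along the same sequence of points, its multiplier after sweep $k$ is then multiplied by $\lambda^{-2k}$, and its forces by $\lambda^{1-2k}$.

We shall use the following block twice, shown here with its multiplier:

$$P(a,c,\xi;z)=\begin{bmatrix}a&z\\z&c\end{bmatrix}\oplus(\xi+z),\qquad\begin{bmatrix}\alpha&-\beta\\-\beta&\gamma\end{bmatrix}\oplus q.$$

With $\Delta=ac-z^2$, the update reads

$$\begin{aligned}\Delta^2\alpha^+&=c^2\alpha+2cz\beta+z^2\gamma,&\qquad\Delta^2\beta^+&=cz\alpha+(ac+z^2)\beta+az\gamma,\\\Delta^2\gamma^+&=z^2\alpha+2az\beta+a^2\gamma,&q^+&=q/(\xi+z)^2.\end{aligned}\tag{6}$$

The force on $z$ is $q^+-2\beta^+$.

## 6. The clock

The first component produces a variable of order $1/k$.

**Lemma 2.** *Let $P(1,2,1;y)$ have multipliers $N_k$, with $N_0=I$, and drive $y$ with external forces $|b_k|\le4^{-k}/100$. Then $0<y_k\le\frac12$, $\alpha_k\ge1$ and $\operatorname{tr}N_k\le4$. For an absolute constant $C_1\ge2$, the numbers $\ell_k=\log(1/y_k)$ satisfy*

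$$|\ell_k-\log k|\le C_1\quad(k\ge1),\qquad\frac1{C_1k}\le\ell_k-\ell_{k-1}\le\frac{C_1}k\quad(k\ge C_1).\tag{7}$$

*Proof.* 1) Suppose that after sweep $k-1$ we have $\alpha\ge1$, $(4/9)^{k-1}\le q\le1$ and $0\le\beta\le0.51q$. This is true for $k=1$.

The next value of $y$ solves $2\beta^+-q^+=b_k$. The left side increases from $-\infty$ to $+\infty$ on $(-1,\sqrt2)$. At $y=0$ it equals $\beta-q\le-0.49q<b_k$. Hence $y>0$.

Now (6) gives $\alpha^+\ge\alpha$ and $2\beta^+\ge y$. So $y\le(1+y)^{-2}+1/400$, which forces $y\le\frac12$. Therefore $q^+\ge(4/9)^k$ and $|b_k|\le q^+/100$, and the induction continues. We also obtain $y\le2q^+$.

Lemma 1, with $T^\circ=P(1,2,1;0)$, $\varrho=1$ and $\varphi=yb_k$, gives $\operatorname{tr}N_k\le\operatorname{tr}N_{k-1}+|b_k|$. Thus $\operatorname{tr}N_k\le4$.

2) It follows from (6) that $2\beta^+\le\beta+Cy$ and $q^+\ge q-2y$. Hence $y\ge q/C$. Consequently

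$$\frac1{q_k}-\frac1{q_{k-1}}=\frac{2y_k+y_k^2}{q_{k-1}}\in[1/C,\,5].\tag{8}$$

So $q_k$ and $y_k$ lie between $1/(Ck)$ and $C/k$. Returning to (6), we get $\gamma_k\le\gamma_{k-1}/3+O(k^{-2})$, hence $\gamma_k=O(k^{-2})$. Then

$$0\le\alpha_k-\alpha_{k-1}=O(k^{-2}),\qquad2\beta_k=y_k\alpha_{k-1}+\beta_{k-1}+O(k^{-3}).$$

For $k\ge2$, substitute $2\beta_j=q_j+b_j$ and $q_{k-1}=(1+y_k)^2q_k$ in the last relation, and divide by $q_ky_k/2$. The result is

$$1/y_k=2\alpha_{k-1}/q_k+2+O(1/k).$$

By (8), $1/y_k-1/y_{k-1}$ therefore lies between two positive absolute constants once $k$ exceeds an absolute constant. This proves (7). ∎

## 7. Extraction of roots

The next block turns an input $y$ into an output $z\approx y^{2/3}$. The relative error stays small however small $y$ becomes. Put

$$A_\Lambda(y,z)=\begin{bmatrix}1&\Lambda y&\Lambda z\\\Lambda y&1+Kz&0\\\Lambda z&0&\Lambda^3\end{bmatrix},\qquad K=\Lambda^3/2.$$

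**Lemma 3.** *There is an absolute integer $C_2$ with the following property. Let $\ell_k>0$ satisfy* (7), *let $0<\omega\le\frac13$, and put $r_k=e^{-\omega\ell_k}$. Suppose $1/\Lambda\le\eta\le1/C_2$ and $|y_k/r_k^3-1|\le\eta$. Let $A_\Lambda(y_k,z)$ have multipliers $N_k$, with $N_0=I$, and drive $z$ with external forces $|b_k|\le4^{-k}\eta/\Lambda$. Then $z_k$ exists, and*

$$|z_k/r_k^2-1|\le C_2\eta,\qquad\operatorname{tr}N_k\le2^{k+1}.$$

*The force of the block on its input is at most $8\cdot2^k/\Lambda$ in absolute value.*

*Proof.* 1) Write $N_k=R_kR_k^\top$, with $R_0=I$ and $R_{k-1}=A_\Lambda(y_k,z_k)R_k$. Denote the rows of $R_k$ by $v_1$, $-2v_2/\Lambda^2$ and $-v_3/\Lambda^2$. The recursion becomes

$$v_1=v_1^-+\frac{2yv_2+zv_3}\Lambda,\qquad(1+Kz)v_2=v_2^-+Kyv_1,\qquad v_3=zv_1+\frac{v_3^-}{\Lambda^3}.\tag{9}$$

The force on $z$ is $2(|v_2|^2-v_1\cdot v_3)/\Lambda$, and the force on $y$ is $-4v_1\cdot v_2/\Lambda$. By (7),

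$$1/(Ck)\le r_k^3\le1,\qquad|r_{k-1}-r_k|\le Cr_k^4\quad(k\ge2).$$

We prove by induction on $k\ge1$ that

$$|v_2-rv_1|\le\vartheta r|v_1|,\qquad|v_3|\le3r^2|v_1|,\qquad2^{-k}\le|v_1|^2\le2^k.\tag{10}$$

Here $\vartheta\le1/10$ is an absolute multiple of $\eta$, fixed in part 3). The constants $C$ below do not depend on that multiple.

2) Put $\kappa=Kr^2$, and consider a trial value $z=\chi r^2$ with $\frac12\le\chi\le2$. The block is positive definite there, since its Schur complement is at least $1-(2y^2/z+z^2)/\Lambda$. We have

$$|v_2^-|\le Cr(1+\kappa)|v_1^-|,\qquad|v_3^-|\le C\Lambda^2r^2|v_1^-|.$$

For $k\ge2$ this follows from (10). For $k=1$ it follows from $|v_2^-|=\Lambda^2/2$, $|v_3^-|=\Lambda^2$ and $r\ge1/C$. Now (9) gives $|v_2|\le Cr(|v_1|+|v_1^-|)$, and then

$$|v_1-v_1^-|\le Cr^4|v_1|/\Lambda,\qquad|v_3-zv_1|\le Cr^2|v_1|/\Lambda.$$

This proves the last two assertions of (10).

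Put $e=v_1/|v_1|$ and $w=v_2/(r|v_1|)$. For $k\ge2$, the estimates above give $|v_2^--rv_1|\le(\vartheta+Cr^3)r|v_1|$, and $r^3\le\kappa\eta$. For $k=1$, the left side is at most $C\Lambda^2r|v_1|\le C\kappa\eta\,r|v_1|$. In both cases the second equation of (9) becomes

$$(1+\kappa\chi)w=(1+\kappa)e+e',\qquad|e'|\le\vartheta+C\kappa\eta.\tag{11}$$

Multiplied by $\Lambda/(2r^2|v_1|^2)$, the balance of forces on $z$ reads

$$|w|^2-\chi+\eta'=0,\qquad|\eta'|\le C/\Lambda+Ck2^{-k}\eta\le C\eta.\tag{12}$$

3) By (11), $|w|\le1+\vartheta+C\eta$ at $\chi=2$, and $|w|\ge1-\vartheta-C\eta$ at $\chi=\frac12$. So (12) has a root in $(\frac12,2)$, and this root determines $z_k$. At the root, $|w|\le2$ and

$$(w-e)+\kappa(|w|^2w-e)=e'-\kappa\eta'w.$$

Take the scalar product with $w-e$, and use $(|w|^2w-e)\cdot(w-e)\ge\frac12|w-e|^2$. This gives

$$(1+\kappa/2)|w-e|\le\vartheta+C'\kappa\eta$$

for an absolute constant $C'$. The choice $\vartheta=2C'\eta$ yields $|w-e|\le\vartheta$ and closes the induction. Finally, (12) gives $|\chi-1|\le3\vartheta+C\eta$, and the other conclusions follow from (10). ∎

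## 8. Folding

The next component converts a slowly moving input into a rapidly oscillating signal. Only the domain of the penalty function is involved. Let $h(s)=2|s|-1$. Its iterates satisfy

$$h^j(w)=1-2\operatorname{dist}\big(2^{j-1}(1-w),\,2\mathbb Z\big)\qquad(|w|\le1).\tag{13}$$

For $u=(u_0,\dots,u_\nu)$ put $D_j^\pm=\frac12(1+u_j)\pm u_{j-1}$. Let $Y(y,y',u)$ consist of the scalar blocks $D_j^\pm$, $1\le j\le\nu$, and the two blocks

$$\begin{bmatrix}y&y'\\y'&u_0\end{bmatrix},\qquad\begin{bmatrix}y'+\delta-\sum_{j=1}^\nu4^{-j}(2u_j+1)&2^{-\nu}u_\nu\\2^{-\nu}u_\nu&1\end{bmatrix}.$$

**Lemma 4.** *Suppose $2\cdot4^\nu\sqrt\delta\le1$ and $\frac13\le w\le1$. Suppose also that $|y/w^3-1|$ and $|y'/w^2-1|$ are at most $\delta/100$.*

1. *If $Y(y,y',u)\succ0$, then $|u_j|\le2$ and $\big|D_j^\pm-2(\pm h^{j-1}(w))_+\big|\le2\cdot4^\nu\sqrt\delta$.*
2. *There is a point $u^\circ(w)$ with $Y(y,y',u^\circ(w))\succeq(\delta/2000)I$.*

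*Proof.* Put $D_j=\min(D_j^+,D_j^-)$, so that $u_j=h(u_{j-1})+2D_j$. Since $4D_j^+D_j^-=(1+u_j)^2-4u_{j-1}^2$, a telescoping sum shows that the last block has determinant

$$y'+\delta-u_0^2-\sum_{j=1}^\nu4^{1-j}D_j^+D_j^-.\tag{14}$$

1) If $Y\succ0$, then $u_0>y'^2/y\ge w(1-0.03\delta)$. Positivity of (14) now gives $|u_0-w|\le2\delta$ and $\sum4^{1-j}D_j^2\le2\delta$. Hence $D_j\le2^j\sqrt\delta$. Since $h$ is 2-Lipschitz, induction gives $|u_j-h^j(w)|\le2\cdot4^j\sqrt\delta$. It remains to use $D_j^\pm=D_j+2(\pm u_{j-1})_+$.

2) Define $u^\circ(w)$ by $u_0=w+\delta/10$ and $D_j=\delta/100$. Then $|u_j-h^j(w)|\le2^j\delta\le1$, so $D_j^+D_j^-\le\delta/20$. Thus (14) is at least $\delta/2$. The other $2\times2$ block has determinant at least $\delta/500$, and both traces lie in $(0,4]$. ∎

## 9. The trap

We now come to the constraint which remains violated. Let $M\ge20$, and for $|s|\le1$ put

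$$\bar c(s)=\tfrac1{50}+2Ms_+,\qquad\bar\xi(s)=-\tfrac1{30}+2M^2\big(s_++(1-2|s|)_+\big).$$

The *trap* is a block $P(a,c,\xi;z)$ which drives $z$ with zero external force. Its multiplier $S$ therefore satisfies $q=2\beta>0$ after every sweep. We say that a sweep has *signal* $s$ if $a,c,\xi$ are within $10^{-3}$ of $\frac12,\bar c(s),\bar\xi(s)$, respectively.

Define $s_*\in(-\frac12,-\frac14)$ by $\bar\xi(s_*)=0.15$, and put $g=\sqrt{ac}$. We always have $0.019\le c\le3M$ and $\xi\ge-0.035\ge-g/2$. In addition:

| Signal | Consequence |
|---|---|
| $s\le-\frac12$ | $\xi\le-c$ |
| $s\le s_*$ | $\xi\le2g$ |
| $s\le0$ | $c\le0.021$ |
| $s>s_*$ | $\xi\ge6c\ge g$ |
| $s\ge-\frac14$ | $\xi\ge M^2-1$ |
| $s\ge\frac12$ | $c\ge M$ |

Write $\mathcal D=\alpha\gamma-\beta^2$ and $\mathcal E=\mathcal D/\gamma$. Note that $\mathcal D^+=\mathcal D/\Delta^2$.

**Lemma 5.** *Consider a sweep with signal $s$, starting from $S\succ0$ with $q=2\beta$.*

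1. *$\operatorname{tr}S^+\le10^4\operatorname{tr}S$.*
2. *If $s\le s_*$, then $\Delta\ge ac/4$.*
3. *If $s\le-\frac12$, or if $s\le0$ and $\alpha\le\gamma$, then $\alpha^+\le\gamma^+$.*
4. *If $s>s_*$ and $\beta/\gamma\le\min\{1,1/(20c)\}$, then*
$$\Delta\ge\frac{ac}2,\qquad\mathcal E^+\le9\mathcal E,\qquad\gamma^+\le\frac{20\gamma}{c^2},\qquad\frac{\beta^+}{\gamma^+}\le\frac{8c^2}{\xi^2}\,\frac\beta\gamma\le\frac\beta\gamma.$$

*Proof.* We have $P(a,c,\xi;\frac1{20})\succeq I/100$, and the force on $z$ vanishes. So Lemma 1 with $\varphi=0$ gives item 1.

The identity $S=PS^+P$ gives $\beta=(ac+z^2)\beta^+-z(a\alpha^++c\gamma^+)$. Also $\beta=(\xi+z)^2\beta^+$, because $q=2\beta$ before and after the sweep. Therefore

$$z\,(a\alpha^++c\gamma^++2\xi\beta^+)=(g^2-\xi^2)\beta^+.$$

Since $a\alpha^++c\gamma^+\ge2g\beta^+$ and $g+\xi>0$, it follows that

$$z\text{ lies between }0\text{ and }(g-\xi)/2.\tag{15}$$

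For $s\le s_*$ this gives $|z|\le3g/4$, which proves item 2.

If $z\le0$, then $\beta^+>0$ and (6) imply $|z|(c\alpha+a\gamma)\le2ac\beta$. Hence

$$|z|\le2c\beta/\gamma\quad\text{and}\quad|z|\le2a\beta/\alpha\qquad\text{whenever }z\le0.\tag{16}$$

For item 3, recall that $z^2<ac$ and use

$$\Delta^2(\gamma^+-\alpha^+)=(z^2-c^2)\alpha+2z(a-c)\beta+(a^2-z^2)\gamma.$$

If $s\le-\frac12$, then $z>-\xi\ge c$, and all three terms are nonnegative. If $s\le0$ and $\alpha\le\gamma$, then $\beta\le\gamma$, and $z\ge-2c$ by (16). The right side is then at least $(a^2-5ac-c^2)\gamma>0$.

In item 4, (15) gives $z\le0$ and $\xi+z\ge\xi/2$. Thus $\beta^+\le4\beta/\xi^2$. By (16), $|z|\le\min\{2c,1/10\}$ and $z^2\alpha\le4a^2\gamma$. Consequently

$$ac/2\le\Delta\le ac,\qquad a^2\gamma/2\le\Delta^2\gamma^+\le5a^2\gamma.$$

The assertions follow, since $\mathcal E^+=\mathcal D/(\Delta^2\gamma^+)$. ∎

Item 3 moves the large part of the multiplier into $\gamma$, and item 4 destroys it there. Repeating this gives decay at any prescribed rate.

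**Lemma 6.** *There is an absolute integer $C_3$ with the following property. Let $\rho\ge2$ and $M=\rho^{C_3}$. Suppose that each sweep $k\ge2$ has signal $s_k=1-2\operatorname{dist}(\theta_k,2\mathbb Z)$, where*

$$\frac1{3C_1k}\le\theta_k-\theta_{k-1}\le\frac{2C_1}k\qquad(k\ge C_1).$$

*Then $\operatorname{tr}S_k\le C_3\min\{1,\rho^{C_3-k}\}\operatorname{tr}S_1$ for $k\ge1$.*

*Proof.* 1) Normalize $\operatorname{tr}S_1=1$ and put $\Gamma=10^6$. By Lemma 5(1), $\operatorname{tr}S_k\le\Gamma^k$.

Let $k_1<k_2<\cdots$ be the indices $k\ge20C_1$ at which $\theta_k$ passes an odd integer. From $k_1$ on, consecutive signals differ by at most $1/5$, and $s_{k_i}\le-\frac12$. Call $[k_i,k_{i+1})$ the $i$th *cycle*. Call a sweep *damped* if its signal is at least $\frac12$.

The bounds on the increments of $\theta_k$ give an absolute constant $Q$ with the following properties. We have $k_1\le Q$ and $k_{i+1}\le Qk_i$. Every index $k$ in an unfinished last cycle $i$ satisfies $k\le Qk_i$. Every complete cycle $i$ contains at least $k_i/Q$ damped sweeps.

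2) In a complete cycle, the sweeps with $s_k>s_*$ form an interval $(j,j']$. By Lemma 5(3), $\alpha\le\gamma$ holds after sweep $k_i$ and persists as long as the signal remains nonpositive. In particular, $\alpha_j\le\gamma_j$, and Lemma 5(4) applies to the initial sweeps of $(j,j']$, which have $s_k\le0$.

The last of these initial sweeps has $s_k\ge-\frac14$. After it,

$$\beta/\gamma\le8\big(0.021/(M^2-1)\big)^2\le1/(60M).$$

Since $c\le3M$, Lemma 5(4) continues to apply up to sweep $j'$.

Together with Lemma 5(2), this gives $\Delta\ge ac/4$ throughout the cycle. So $\mathcal D$ is multiplied by at most $\Gamma$ in each sweep of the cycle, and by at most $\Gamma M^{-2}$ in each damped sweep. On $(j,j']$ the same two bounds hold for $\gamma$.

3) Consider a complete cycle $i\ge2$. The damped sweeps of the preceding cycle give $\mathcal D_j\le\Gamma^{2j}M^{-2k_{i-1}/Q}$. Since $\alpha_j\le\gamma_j$, we have $\mathcal E_j\le\sqrt{\mathcal D_j}$. Hence

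$$\mathcal E_{j'}\le\Gamma^{j'}M^{-k_{i-1}/Q},\qquad\gamma_{j'}\le\Gamma^{j'}M^{-2k_i/Q}.$$

At sweep $j'$ we have $\beta\le\gamma$, so $\operatorname{tr}S=\mathcal E+\beta^2/\gamma+\gamma+2\beta\le\mathcal E+4\gamma$. Lemma 5(1) now gives

$$\operatorname{tr}S_k\le5\,\Gamma^kM^{-k_{i-1}/Q}\qquad(k\ge k_{i+1}).$$

For $k\ge k_3$, take the largest $i$ with $k_{i+1}\le k$. Then $k\le Q^3k_{i-1}$. If $C_3\ge21Q^4$, it follows that

$$\operatorname{tr}S_k\le5(\Gamma M^{-1/Q^4})^k\le5\rho^{-k}.$$

All remaining indices are at most $Q^3$, and are covered by taking $C_3\ge\Gamma^{Q^3}$. ∎

## 10. The program

It suffices to prove the theorem for large $n$. Put $J=2n$ and $\omega=\frac12(2/3)^J$, and assume that $\omega(2^n\log2+C_1)\le1$. Choose $\nu$ with $1\le2^{\nu-3}\omega<2$. Define, in this order,

$$\lambda_j=8^j\lceil6/\sqrt\tau\,\rceil,\qquad\rho=4\lambda_J^2,\qquad M=\rho^{C_3},\qquad\delta=(10^4M^24^\nu)^{-2},$$

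$$\eta=\frac\delta{100\,C_2^J},\qquad\Lambda_j=(16/\eta)^j,\qquad B=\frac\eta{2\Lambda_J},\qquad\mu=3\cdot10^5C_3.$$

The variables are $t,t',y_0,\dots,y_J,u_0,\dots,u_\nu,z$, and the objective is $f=t+t'$. Put $\bar y=(1,\dots,1)$ and $\bar u=u^\circ(1)$. Let

$$v=\frac{(y,u)-(\bar y,\bar u)}{32d},\qquad Z=\begin{bmatrix}t'-t+\frac14&v^\top\\v&I\end{bmatrix}.$$

The matrix $T=I-G$ consists of the following blocks.

- $(B_1)$ $(1+t)I_\mu$ and $(1+t')I_{2\mu}$.
- $(B_2)$ The clock $\lambda_0P(1,2,1;y_0)$.
- $(B_3)$ The root blocks $\lambda_jA_{\Lambda_j}(y_{j-1},y_j)$, for $1\le j\le J$.
- $(B_4)$ The folding blocks $H\,Y(y_{J-1},y_J,u)$.
- $(B_5)$ The trap $P(a,c,\xi;z)$, where
$$a=\tfrac12+t,\qquad c=\tfrac1{50}+t+MD_{\nu-1}^+,\qquad\xi=-\tfrac1{30}+t+M^2(D_{\nu-1}^++D_\nu^-).$$
- $(B_6)$ The block $I+HZ$, which serves only to make the solution unique.

Finally, let $\zeta$ and then $H$ be the smallest positive integers for which, with $\varepsilon=1/\zeta$ and $\varrho=H\delta/2000$,

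$$64000\,M^2\rho^{C_3}\varepsilon\le\delta B,\qquad\varrho^2\ge2\rho Hm/B,\qquad H\ge10^7m\rho\zeta.\tag{17}$$

With constants depending on $\tau$, we have $d,m=O(n)$. The numbers $M$ and $1/\eta$ are $2^{O(n)}$, and $\Lambda_J,\zeta,H$ are $2^{O(n^2)}$. So the program has the stated size. The map $G'$ is injective.

*Proof of item 1 of the theorem.* Feasibility means $T\succeq I$. The trap then requires $t\ge\frac12$, with $z=0$ in case of equality. Block $(B_6)$ requires $t'\ge t-\frac14+|v|^2$. Hence $f\ge\frac34$ on the feasible set, and equality is possible only at

$$\bar x:\qquad t=\tfrac12,\quad t'=\tfrac14,\quad y=\bar y,\quad u=\bar u,\quad z=0.$$

At $\bar x$, the blocks $(B_2)$–$(B_4)$ are $\succeq2I$. For $(B_4)$ this is Lemma 4(2) with $w=1$. Lemma 4(1) shows that $c,\xi\ge M$ for all $t\ge0$. So $\bar x$ is feasible, and the kernel of $G(\bar x)$ is spanned by the first coordinate vectors of $(B_5)$ and $(B_6)$.

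Let $\bar U$ have the entries $2$ and $1/H$ in these two diagonal positions, and zeros elsewhere. It is a Lagrange multiplier and satisfies $(H_1)$. The two active entries of $G$ are $\frac12-t$ and $-H(t'-t+\frac14)$. Their gradients are independent, which gives $(H_3)$.

On the subspace $h_t=h_{t'}=0$, the form in $(H_2)$ equals $4h_z^2/(c-1)+2|h_v|^2$, where $h_v$ is the increment of $v$. It is positive definite. Finally, replacing $t$ and $t'$ in $\bar x$ by $\frac32$ gives a point $x^\circ$ as in $(H_4)$. ∎

## 11. Iterates and progress measure

Dividing $f$ and $U_0$ by $\zeta$ leaves the points $x_k$ unchanged and divides all multipliers by $\zeta$. We may therefore use the objective $\varepsilon(t+t')$ and $U_0=I$. We first analyze the iteration with $p=1$ held fixed.

Let $S_k$ be the multiplier of the trap, and let $W_k$ be the joint multiplier of $(B_4)$ and $(B_6)$. Regard $t,t'$ as belonging to $(B_1)$, $y_0$ as belonging to $(B_2)$, and $y_j$ as belonging to the $j$th root block. The *external force* on one of these variables is the total force of all other blocks on it. We denote these forces by $b_t,b_{t'},b_0,\dots,b_J$.

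**Lemma 7.** *For $1\le k\le2^{2^n}$, the $k$th tangent program has a unique solution. Its external forces satisfy*

$$|b_t|,|b_{t'}|\le10^{-4}\varepsilon,\qquad|b_j|\le B_{j,k}:=\lambda_j^{1-2k}4^{-k}\eta/\Lambda_j.\tag{18}$$

*Moreover, $\operatorname{tr}S_k\le4\cdot10^{-5}\varepsilon$, and each of $|b_t|$, $|b_{t'}|$, $\operatorname{tr}S_k$ and $\operatorname{tr}W_k$ is at most $\rho^{-k}$. For $k\ge2$ we have $|t_k|,|t'_k|\le2\cdot10^{-4}$.*

*Proof.* We use induction on $k$, and assume that the earlier sweeps arose from the construction below. To every trial vector $b$ in the box (18) we associate a point $x(b)$. We then show that the actual external forces at $x(b)$ lie in the same box.

1) Choose $t,t'>-1$ so that the forces of $(B_1)$ on them equal $\varepsilon-b_t$ and $\varepsilon-b_{t'}$. For $k=1$ this means

$$(1+t)^2=\frac\mu{\varepsilon-b_t},\qquad(1+t')^2=\frac{2\mu}{\varepsilon-b_{t'}}.$$

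Thus $t'\ge t\ge1+\frac12\sqrt{\mu/\varepsilon}$. For $k\ge2$ it means $(1+t)^2=(\varepsilon-b_t^-)/(\varepsilon-b_t)$, and likewise for $t'$. Thus $|t|,|t'|\le2\cdot10^{-4}$.

2) Let the clock and the root blocks drive $y_0,\dots,y_J$ in succession, with the trial forces $b_j$. By the scaling rule of section 5, Lemma 2 applies to the clock. Lemma 3 applies to the $j$th root block, with exponent $\frac13(2/3)^{j-1}$ and tolerance $C_2^{j-1}\eta$. Hence $y_j$ equals $y_0^{(2/3)^j}$ up to a relative error $C_2^j\eta\le\delta/100$.

Put $w_k=e^{-\omega\ell_k}$. Then $\frac13\le w_k\le1$, by (7) and the choice of $n$. So $(y_{J-1},y_J)$ satisfies the hypotheses of Lemma 4 with $w=w_k$.

For $j<J$, the force of root block $j+1$ on $y_j$ has absolute value at most

$$\lambda_{j+1}^{1-2k}\cdot8\cdot2^k/\Lambda_{j+1}\le B_{j,k}/2.\tag{19}$$

3) With $t,t',y$ fixed, minimize the tangent objective over $(u,z)$. Wherever $Y\succ0$, Lemma 4 gives $|v|\le\frac18$, and hence $Z\succeq I/10$.

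For $k\ge2$, the same lemma shows that the trap has signal $s_k=h^{\nu-2}(w_k)$ wherever $Y\succ0$. By (13),

$$s_k=1-2\operatorname{dist}(\theta_k,2\mathbb Z),\qquad\theta_k=2^{\nu-3}(1-e^{-\omega\ell_k}).$$

The derivative of $\theta$ with respect to $\ell$ lies in $[\frac13,2]$ on the relevant range. So (7) gives the hypothesis of Lemma 6.

The domain in $(u,z)$ is bounded, and it contains $(u^\circ(w_k),\frac1{20})$. The objective tends to $+\infty$ at its boundary and has positive definite Hessian. The minimizer therefore exists, is unique, and depends continuously on $b$. This defines $x(b)$. At $x(b)$, the total forces on $u$ and $z$ vanish.

4) In sweep 1, the trap at $z=0$ is $\succeq\frac12\sqrt{\mu/\varepsilon}\,I$. Lemma 1 gives $\operatorname{tr}S_1\le12\varepsilon/\mu$. By Lemma 6,

$$\operatorname{tr}S_k\le4\cdot10^{-5}\varepsilon\min\{1,\rho^{C_3-k}\}.\tag{20}$$

Block $(B_6)$ is $\succeq(H/10)I$ in every sweep. By (17), its forces on $t$ and $t'$ are at most

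$$Hm(H/10)^{-2k}\le10^{-5}\varepsilon\rho^{-k}$$

in absolute value. The only other external force on these variables is the force $\operatorname{tr}S_k$ of the trap on $t$. Thus the actual external forces on $t,t'$ satisfy (18). Since $\varepsilon\rho^{C_3}\le1$, these forces and $\operatorname{tr}S_k$ are also at most $\rho^{-k}$.

5) Replace $u$ by $u^\circ(w_k)$, keeping the other variables fixed. Blocks $(B_4)$ and $(B_6)$ then become $\succeq\varrho I$, while the trap changes by at most $8M^2$ in operator norm. Since the total force on $u$ vanishes, Lemma 1 applies to $W_k$ with $\varphi=8M^2\operatorname{tr}S_k$. Multiplying its conclusion by $H/\varrho$ gives

$$H\operatorname{tr}W_k\le\varrho^{-2}H\operatorname{tr}W_{k-1}+32000\,M^2\delta^{-1}\operatorname{tr}S_k.$$

We have $\operatorname{tr}W_0\le m$. So (17), (20) and induction yield

$$H\operatorname{tr}W_k\le B\rho^{-k}\le B_{j,k}/2\qquad(0\le j\le J).$$

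The left side bounds the joint force of $(B_4)$ and $(B_6)$ on each $y_j$. Together with (19), this shows that the actual external forces on the $y_j$ satisfy (18).

6) The map from trial forces to actual forces is continuous and takes the box (18) into itself. By Brouwer's theorem it has a fixed point $b$. At $x(b)$ all the equations (2) hold. By strict convexity, $x(b)$ is the unique solution of the tangent program. ∎

*Proof of items 2 and 3 of the theorem.* Let $U_\infty$ equal $(\varepsilon/\mu)I_\mu\oplus(\varepsilon/2\mu)I_{2\mu}$ on $(B_1)$ and zero elsewhere. For $1\le k\le2^{2^n}$, we bound $\|U_k-U_\infty\|$ block by block.

The clock contributes at most $4\lambda_0^{-2k}$. The root blocks contribute at most $\sum_{j\ge1}2^{k+1}\lambda_j^{-2k}\le\lambda_0^{-2k}$. By Lemma 7, the other blocks contribute at most $4\rho^{-k}$. On the other hand, the first diagonal entry of the clock multiplier is at least $\lambda_0^{-2k}$. Therefore

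$$\lambda_0^{-2k}\le\|U_k-U_\infty\|\le9\lambda_0^{-2k},$$

and the lower bound also holds for $k=0$. For $k\ge2$ it follows that

$$\sigma_k\le18\lambda_0^{2-2k},\qquad\sigma_{k-1}\ge\tfrac12\lambda_0^{4-2k}.$$

Thus $\sigma_k/\sigma_{k-1}\le36/\lambda_0^2\le\tau$. The test in step 3 is passed, and the algorithm coincides with the iteration at $p=1$. This proves item 2.

We return to the original scaling. For $k\ge2$, the first diagonal entry of $G(x_k)$ in the trap is $\frac12-t_k\ge0.499$. Also $|f(x_k)|\le4\cdot10^{-4}$.

Let $x'$ be obtained from $\bar x$ by setting $t=t'=0$. Then $G(x')$ is negative semidefinite apart from the decoupled diagonal entry $\frac12$ in the trap. By (3) and (20),

$$\Theta(U_k)=U_k\bullet G(x')\le\tfrac12\cdot4\cdot10^{-5}.$$

This proves item 3. ∎

## 12. Scalar constraints and a safer test

The last result identifies two features on which the theorem depends: the matrix structure, and the fact that $\sigma_k$ does not measure feasibility. Its first part is the entropy argument of [8,9], adapted to a large initial multiplier.

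**Proposition 8.** *Suppose a linear semidefinite program satisfies $(H_4)$, and its tangent programs have solutions. Let $U_0=\zeta I$ with $\zeta\ge3$, let $p_1=1$, and put $L=\log(m\zeta)$.*

1. *If $G$ is diagonal and $p_k\equiv1$, then $f^*-\Theta(U_k)\le CL^2/k$ for $k\ge2\lceil L\rceil$.*
2. *For general $G$, replace $\sigma_k$ in step 3 by $\hat\sigma_k=\max\{\sigma_k,\lambda_{\max}(G(x_k))\}$. Let $0<\epsilon\le\frac12$. Then within $O(L+\log^2(m/\epsilon))$ sweeps some iterate satisfies $G(x_k)\preceq\epsilon I$ and $f(x_k)\le f^*+\epsilon$. The constant depends only on $\tau$ and $\pi$.*

*Proof.* By $(H_4)$ there is $\bar U\succeq0$ with $f+\bar U\bullet G\equiv f^*$ and $\operatorname{tr}\bar U\le3$. Hence $f(x_k)\ge f^*-3p_k$. By (4),

$$2\,U_k\bullet G(x_k)\ge p_k(\operatorname{tr}U_k-\operatorname{tr}U_{k-1}).\tag{21}$$

Evaluate (3) at $x_k$ and at $x^\circ$. Since $p_k\le1$, we obtain $\operatorname{tr}U_k\le4+\frac13\operatorname{tr}U_{k-1}$. So $\operatorname{tr}U_k\le7$ for $k\ge j:=\lceil L\rceil$.

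1) We may take $\bar U$ diagonal. Put

$$\Psi_k=\sum_i\bar U_{ii}\log\big((U_k)_{ii}/\bar U_{ii}\big)-\operatorname{tr}U_k\le0,$$

omitting terms with $\bar U_{ii}=0$. The inequality $-\log s\ge1-s$ and (21) give

$$\Psi_k-\Psi_{k-1}\ge2(\bar U-U_k)\bullet G(x_k)=2\big(f^*-\Theta(U_k)\big)\ge0.$$

These inequalities also yield $\bar U\bullet T_k\le3+\frac12\operatorname{tr}U_{k-1}\le3m\zeta$. Since $\log s\le L+s/(m\zeta)$, we get $\sum_i\bar U_{ii}\log(T_k)_{ii}\le3L+3$. Thus $\Psi_j\ge-7-6j(L+1)$. The dual gaps after sweep $j$ therefore have sum $O(L^2)$. They are nonincreasing by (5), which proves the claim.

2) For $k>j$ we have $\hat\sigma_k\le14$. By (3) and (21),

$$f(x_k)-f^*\le\min\{4p_k,\sqrt m\,\hat\sigma_k\},\qquad\lambda_{\max}(G(x_k))\le\min\{p_k,\hat\sigma_k\}.$$

The required accuracy is therefore reached after $O(\log(1/\epsilon))$ failed tests, or after $O(\log(m/\epsilon))$ consecutive successful ones. ∎

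*Remark.* For the values of $m$ and $\zeta$ in the theorem, $L=O(n^2)$. Part 1 then gives dual gap $\epsilon$ after $O(n^4/\epsilon)$ sweeps. Part 2 obtains its bound by allowing $p_k$ to decrease with the requested accuracy. If the penalty is frozen at $p=1$, the lower bound of the theorem applies whatever progress measure is monitored.
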